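# Near-Global Optimality of Long, Randomly Started Constant Modulus Filters on Prewhitened MIMO Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the blind deconvolution of real multiple-input/multiple-output (MIMO) convolutional mixtures of independent sources in Gaussian noise. The observation is prewhitened and the whitened channel decays exponentially. The number of sources, the noise level and the channel zeros are unrestricted, so the constant modulus (CM) cost can have poor local minima at every filter length. We prove that a long filter with independent Gaussian initial taps avoids them. Fix a tolerance η and a bound on the source kurtoses. Once the length exceeds a polynomial of degree O(η⁻²) in the number of sensors and the channel memory, a single gradient descent comes, with high probability, within η of the infimum of the cost over filters of all lengths. A degree of order 1/η is necessary. The result extends to the small-step stochastic algorithm when the sources have eight moments. For sub-Gaussian sources we deduce a hierarchical procedure, analyzed with exact statistics. With high probability it restores, exactly once, every source that has the known extreme kurtosis and Wiener error ε ≤ 0.01. Its error is ε + O(ε³) plus any chosen tolerance, whatever the number of sources. The constants are very large, and the results are asymptotic.**

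*Index Terms*—Blind deconvolution, constant modulus criterion, global convergence, MIMO systems, random initialization.

## I. INTRODUCTION

### A. Problem Formulation

The CM algorithm [2], [3] adapts a filter by descending a nonconvex cost, without a training sequence. Touzni, Fijalkow, Larimore and Treichler [1] built on it a hierarchy of criteria whose minima restore different sources. Their analysis needs a noise-free, left-invertible channel with more sensors than sources. They left open the robustness of the method to noise and to loss of invertibility.

A classification of extrema cannot give global convergence on general channels, because spurious minima then exist (see Section VI). We ask instead which minimum the descent selects.

The answer comes from the convolutional structure. A long Gaussian filter contains many noisy copies of every short filter. The descent amplifies a copy at a rate set by its amplitude and its kurtosis. The largest available amplitude is asymptotically the same for all shapes, so the copy that takes over has nearly the best kurtosis. We prove this for the fully coupled dynamics.

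### B. Data Model

The observation on $L$ sensors, due to $P$ sources, is
$$x(n)=\sum_{m\in\mathbb Z}H[m]\,s(n-m)+w(n).$$
All signals are real. We assume the following.

- **A1)** The $s_j(n)$ are independent, and identically distributed in $n$, with mean 0 and variance 1. The numbers $c_j=3-Es_j^4\le2$ satisfy $|c_j|\le\bar c$, where $\bar c\ge2$.
- **A2)** The noise $w$ is centered, stationary, Gaussian and independent of the sources. It may be colored or zero.
- **A3)** The observation has been prewhitened: $E\,x(n)x(n')^T=\delta_{nn'}I$.
- **A4)** $\|H[m]\|\le e^{1-|m|/Q}$ for some $Q\ge1$, called the memory.

Two more assumptions are used only where they are named.

- **A5)** $0\le c_j\le c$ for all $j$, with $c\in(0,2]$ known.
- **A6)** The sources have eighth moments bounded by a constant.

Whitening requires only the spectrum of the received signal. After whitening, every FIR channel with white noise of positive power satisfies A3) and A4), as shown in Section II.

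### C. Related Work

*1) Constant Modulus Methods:* The classical global results assume that perfect restoration is possible [1], [4]–[6]. Undesirable equilibria of finite equalizers appear in [7]. In noise, CM minima are known to lie near good Wiener receivers [8]–[10], and descent reaches them from a sufficiently good initial filter [11]. Domains of attraction are studied in [12], [13]. We know of no earlier result showing that a blind start approaches the global optimum on general noisy or noninvertible channels.

*2) Tensor and Dynamical Methods:* Guarantees for overcomplete power iteration, such as [14], use random or incoherent components. Robust decomposition methods [15], [16] use convex relaxations or spectral steps, repeated over many random contractions. Our channel is deterministic and our descent is run once.

Three ideas below have clear precedents. For a *decoupled* sum of homogeneous functions, the block that blows up first determines the limit direction; see [17], and [12], [13] for the equalization counterpart. Extreme events of an evolution with random initial data follow an optimal large-deviation profile [18]. The exponential weights are those of Combes and Thomas [19].

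### D. Organization

Section II gives the locality properties that replace invertibility. Section III states the results. Section IV analyzes the capture, and Section V completes the proofs of the theorems. Section VI gives a lower bound on the filter length.

## II. CHANNEL LOCALITY

We write $|\cdot|$ for the $\ell^2$ norm and $\|\cdot\|$ for the operator norm. A filter $g\in\ell^2(\mathbb Z;\mathbb R^L)$ has output $y(n)=\sum_m g[m]^Tx(n-m)$ and overall response
$$(Ag)[\nu]=\sum_mH[\nu-m]^Tg[m]\in\mathbb R^P .$$
Since $|Ag|^2\le Ey^2=|g|^2$, we have $\|A\|\le1$. The largest scalar entry of $Ag$ in modulus is denoted $\|Ag\|_\infty$.

Write $(Ag)_j[\nu]=\langle a_{j,\nu},g\rangle$. By A3), $a_{j,\nu}$ is the Wiener filter of unlimited length for $s_j(n-\nu)$. Its mean square error (MSE) is
$$\varepsilon_j=1-|a_{j,\nu}|^2 .$$
After optimal scaling, a unit filter $g$ estimates $s_j(n-\nu)$ with MSE $1-\langle a_{j,\nu},g\rangle^2$. This is the meaning of MSE throughout.

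**Lemma 1:** Let $\Sigma$ be a matrix trigonometric polynomial of degree at most $q$, $q\ge1$, with $I\preceq\Sigma\preceq\Gamma I$. The $m$th tap of $\Sigma^{-1/2}$ has norm at most $\Gamma^{1/2}e^{-|m|/(q\Gamma)}$. Moreover, a convolution operator of norm at most 1 with taps bounded by $C'e^{-|m|/Q'}$, where $C'\ge e$ and $Q'\ge1$, satisfies A4) with $Q=Q'\log C'$.

Thus an FIR channel of order $q$ in white noise, whose received spectrum is at most $\Gamma$ times the noise power, has whitened memory $Q\le q\Gamma\log(e(q+1)\Gamma)$.

Set $\lambda=1/(22Q^2)$. For $\varphi:\mathbb Z\to\mathbb R$, let $e^\varphi$ multiply the tap or delay $m$ by $e^{\varphi(m)}$.

**Lemma 2:** If $\varphi$ is $\lambda$-Lipschitz, then $|e^\varphi Ag|\le2|e^\varphi g|$ and $|e^\varphi A^Tf|\le2|e^\varphi f|$.

*Proof:* See Appendix A for both lemmas.

## III. CRITERIA AND MAIN RESULTS

### A. The Constant Modulus Criterion

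Additivity of cumulants gives
$$J(g)=E(y^2-1)^2=3|g|^4-K(g)-2|g|^2+1,\qquad K(g)=\sum_{j,\nu}c_j\langle a_{j,\nu},g\rangle^4 .\tag{1}$$
The minimum of $J$ on the ray of a unit filter $\theta$ is $\Phi(K(\theta))$, where $\Phi(x)=1-1/(3-x)$. The function $\Phi$ is decreasing and 1-Lipschitz for $x\le2$. The infimum of $J$ over *all* square-summable filters is therefore
$$J_*=\Phi(\kappa),\qquad \kappa=\sup_{|g|=1}K(g)\le2 .$$

We adapt the taps $0,\dots,N-1$. They form $\mathbb R^d$ with $d=NL$, and $\Pi$ denotes restriction to them. In $\mathbb R^d$,
$$-\tfrac14\nabla J(g)=(1-3|g|^2)g+F(g),\qquad F(g)=\sum_{j,\nu}c_j\langle a_{j,\nu},g\rangle^3\,\Pi a_{j,\nu}.$$
The *CM flow* is $\dot g=-\frac14\nabla J(g)$. Let $Z$ be standard Gaussian in $\mathbb R^d$.

**Theorem 1:** Assume A1)–A4), and let $0<\eta<1$ and $C_0=10^9$. There are $N_0$ and $C_1$, depending only on $\eta$ and $\bar c$, with the following property. Suppose
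$$N\ge\max\{N_0,\ (LQ)^{C_0\bar c^2/\eta^2}\}.\tag{2}$$
Then, with probability at least $1-N^{-\eta/200}$, every absolutely continuous path with
$$g(0)=Z/\sqrt{3d},\qquad |\dot g+\tfrac14\nabla J(g)|\le N^{-C_1}\ \text{ a.e. on }[0,N^2]\tag{3}$$
satisfies
$$J(g(t))\le J_*+\eta\qquad\text{for } C_1d\le t\le N^2 .$$
For the exact CM flow, this holds for all $t\ge C_1d$.

The proof uses only (1) and the fact that $A$ is a convolution operator of norm at most 1 satisfying A4). The number of sources does not enter.

To translate the theorem into MSE, assume A5). Then $K\ge0$, so
$$J(g)\le J_*+\eta\ \Longrightarrow\ K(g/|g|)\ge\kappa-9\eta .\tag{4}$$
Suppose source $i$ has $c_i=c$ and $q:=(1-\varepsilon_i)^2-9\eta/c>1/2$. Its Wiener filter shows that $\kappa\ge c(1-\varepsilon_i)^2$. The largest squared response $1-e$ of $g/|g|$ then exceeds $1/2$ and satisfies $(1-e)^2+e^2\ge q$. Hence $g$ estimates some source with MSE
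$$e\le\tfrac12\big(1-\sqrt{2q-1}\big).$$
As $\eta\to0$, this is $\varepsilon_i+\varepsilon_i^2/2+O(\varepsilon_i^3)$. Bounds of this kind are known for suitable local minima [9], [10]. Theorem 1 shows that a blind run attains them.

### B. Hierarchical Cost Functions

Suppose unit filters $g_1,\dots,g_{k-1}$ with outputs $y_l$ have been stored. We use the decorrelation term of [1], taken over all lags:
$$D_k(g)=\sum_{l<k}\sum_{\nu}\big(E\,y(n)y_l(n-\nu)\big)^2=\langle g,B_kg\rangle .$$
Here $B_k$ is a positive semidefinite convolution operator. In [1] this term is added to the cost. We add it to the output power instead:
$$J_k(g)=3\big(|g|^2+D_k(g)\big)^2-K(g)-2\big(|g|^2+D_k(g)\big)+1 .$$
In the variable $\tilde g=(I+B_k)^{1/2}g$, this is (1) with $A$ replaced by $A(I+B_k)^{-1/2}$. Theorem 1 therefore applies at every stage.

Fix $0<\zeta\le10^{-3}$ and put $r=\lceil\lambda^{-1}\log(12L/\zeta)\rceil$. Stage $k$ has three steps.

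1. **Search.** Run the flow of $J_k$ in the variable $\tilde g$, with $N$ taps and a fresh Gaussian start as in (3), until time $C_1d$. Take $C_1$ from Theorem 1 with $\bar c=2$ and $\eta=c/1000$. Normalize the resulting $g$. If $K(g)<0.92\,c\,(1+D_k(g))^2$, end the procedure.
2. **Shorten.** Find the $2r+1$ consecutive taps of $g$ with the most energy, and extend this window by $2r$ taps on each side. Discard the other taps and normalize.
3. **Refine.** Run the plain CM flow on this window until $\theta=g/|g|$ satisfies $|F(\theta)-K(\theta)\theta|\le ce^{-\lambda r}$, with $F$ restricted to the window. Store $g_k=\theta$.

**Theorem 2:** Assume A1)–A5), with all expectations computed exactly. There are $C_2,\gamma>0$, depending only on $c$, such that the following holds for $N\ge(LQ\log(1/\zeta))^{C_2}$.

- The procedure stores at most $2L$ filters. They estimate distinct sources, and the filter for source $j$ has MSE at most $\varepsilon_j+3\varepsilon_j^3+3\zeta^2$.
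- With probability at least $1-N^{-\gamma}$, every source with $c_j=c$ and $\varepsilon_j\le0.01$ is among them.

Neither the error nor the threshold $0.01$ depends on the number of earlier stages.

### C. Adaptive Optimization

Let $X(n)$ stack $x(n),\dots,x(n-N+1)$. The stochastic CM algorithm is
$$g^{(n+1)}=g^{(n)}-\mu\,(y(n)^2-1)\,y(n)X(n),\qquad y(n)=\langle g^{(n)},X(n)\rangle .$$

**Corollary 1:** Assume A1)–A4), A6) and (2), and let $g^{(0)}=Z/\sqrt{3d}$. If $0<\mu\le N^{-C_3}$, then, with probability at least $1-2N^{-\eta/200}$, we have $J(g^{(n)})\le J_*+2\eta$ whenever $C_1d\le\mu n\le N^2$. Here $C_3$ and $N_0$ depend only on $\eta$, $\bar c$ and the moment bound.

*Proof:* See Appendix C.

For fixed $\eta$, polynomially many received symbols therefore suffice.

## IV. CAPTURE ANALYSIS

### A. The Homogeneous Flow

In this section $\kappa>\eta$. The letter $C$ denotes constants depending only on $\eta$ and $\bar c$. Estimates are asserted for $N\ge N_0$, uniformly over channels satisfying (2). Put
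$$\delta=\frac{\eta^2}{C_0\bar c^2},\qquad M=\lceil N^{3\delta}\rceil,\qquad \xi=\frac{\eta}{100\kappa},\qquad R=\sqrt{2\log N},$$
$$b=\frac{\xi\kappa R}{12\bar c},\qquad S=\frac1{\kappa R^2},\qquad S_1=\frac{(1+6\xi)S}2 .$$
Then $LQ\le N^\delta$ and $\eta/200\le\xi\le1/100$. Also,
$$b^2\ge1000\,\delta\log N,\qquad \bar cb^2S\le10^{-6},\qquad \delta\le10^{-6}\xi,\qquad \lambda M\ge N^\delta/22 .\tag{5}$$

Up to a change of time, the direction of the CM flow is that of
$$du/d\tau=F(u).\tag{6}$$
"Solution" will mean solution of (6). Solutions may blow up. Since $|F(u)|\le\bar c\|Au\|_\infty^2|u|$, they cannot do so while $\|Au\|_\infty$ is bounded.

If two solutions satisfy $\|Au\|_\infty,\|Au'\|_\infty\le\Lambda(\tau)$, then Lemma 2 and Gronwall's inequality give
$$|e^\varphi(u-u')(\tau)|\le\exp\Big(12\bar c\int_0^\tau\Lambda^2\Big)\,|e^\varphi(u-u')(0)|\tag{7}$$
for every $\lambda$-Lipschitz $\varphi$.

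**Lemma 3:** Some unit filter $v$ supported on $M$ consecutive taps has $K(v)\ge(1-\xi)\kappa$.

*Proof:* See Appendix A.

**Definition 1:** A solution $z$ is *quiet* if it exists on $[0,S]$ with $\|Az\|_\infty\le b$. An interval $I\subset\{0,\dots,N-1\}$ is *short* if it has at most $9M$ taps.

For short $I$, let $Z_I$ be $Z$ with the taps outside $I$ set to zero. Let $u^I$ be the solution starting at $Z_I$, and let $T_I\le\infty$ be its blow-up time. Let $\mathcal Q_I$ be the set of initial values supported in $I$ whose solution is quiet.

**Lemma 4:** The set $\mathcal Q_I$ is closed and symmetric, and $\Pr(Z_I\notin\mathcal Q_I)\le N^{-7\delta}$.

*Proof:* See Appendix B.

By Gaussian isoperimetry [20], the distance from a standard Gaussian vector to a set of probability at least $1/2$ exceeds $x$ with probability at most $e^{-x^2/2}$. Thus $\Delta_I=\operatorname{dist}(Z_I,\mathcal Q_I)$ satisfies
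$$\Pr(\Delta_I>\alpha R)\le N^{-\alpha^2}\qquad(\alpha>0).\tag{8}$$

### B. Growth Above a Quiet Background

Part (c) of the next lemma is the selection principle. A disturbance of the available size can grow early only if its kurtosis is nearly optimal.

**Lemma 5:** Let $z$ be quiet, and let $u$ be a solution with blow-up time $T$. Put $h=u-z$, $\rho=|h|$ and $\kappa_h=K(h)/\rho^4$.

- **(a)** If $\rho(0)=(1-\xi)R$ and $\kappa_h(0)\ge(1-\xi)\kappa$, then $T\le S_1$.
- **(b)** If $\rho(0)\le0.8R$, then $T>S_1$ and $\rho\le2R$ on $[0,S_1]$.
- **(c)** Suppose $\rho(0)\le(1+\xi)R$, and $\rho(\tau)^2>R^2/\xi$ at some $\tau<T$ with $\tau\le S_1$. Then $T<S$, $\kappa_h(\tau)\ge(1-11\xi)\kappa$ and $\rho(\tau)^2\le1/(\kappa(T-\tau))$.
- **(d)** If $T\le S$, then $\rho(\tau)^2\ge1/(3\kappa(T-\tau))$ on $[0,T)$.

*Proof:* Expanding the cube gives $\dot h=F(h)+E_h$, with $|E_h|\le3\bar c(b^2\rho+b\rho^2)$. When $\rho\ge R/2$, this is at most $\xi\kappa R\rho^2/2$. Let $\theta=h/\rho$ and $G=F(\theta)-K(\theta)\theta$. While $\rho\ge R/2$,
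$$\Big|\frac{d\rho^{-2}}{d\tau}+2\kappa_h\Big|\le\frac{2|E_h|}{\rho^3}\le2\xi\kappa,\tag{9}$$
$$\frac{d\kappa_h}{d\tau}=4\rho^2|G|^2+\frac{4\langle G,E_h\rangle}\rho\ge-\frac{|E_h|^2}{\rho^4}\ge-\frac{\xi\kappa}S .\tag{10}$$
So $\kappa_h$ drops by at most $\xi\kappa$ on any subinterval of $[0,S]$ where $\rho\ge R/2$.

(a) By (10), $\kappa_h\ge(1-2\xi)\kappa$. By (9), $\rho^{-2}$ decreases at rate at least $2(1-3\xi)\kappa$, so the condition $\rho\ge R/2$ persists. Hence $T\le S/(2(1-\xi)^2(1-3\xi))\le S_1$.

(b) Since $\kappa_h\le\kappa$, (9) gives $R^2\rho^{-2}\ge0.8^{-2}-(1+\xi)(1+6\xi)>1/4$ up to time $S_1$.

(c) Let $\tau'$ be the last time before $\tau$ at which $\rho=(1+\xi)R$. Let $\kappa'$ be the maximum of $\kappa_h$ on $[\tau',\tau]$. Integrating (9),
$$1-3\xi\le(1+\xi)^{-2}-\xi\le(\kappa'/\kappa+\xi)(1+6\xi).$$
Thus $\kappa'\ge(1-10\xi)\kappa$. From the time of this maximum until $\min(T,S)$, (9) and (10) keep $\kappa_h\ge(1-11\xi)\kappa$ and $d\rho^{-2}/d\tau\le-\kappa$. Since $\rho(\tau)^{-2}/\kappa<\xi S$ and $S_1+\xi S<S$, blow-up occurs before $S$, and $T-\tau\le\rho(\tau)^{-2}/\kappa$.

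(d) Integrate (9) backward from $T$, where $\rho^{-2}\to0$. This gives $\rho^{-2}\le3\kappa(T-\tau)\le3/R^2$, so the condition $\rho\ge R/2$ never fails. ∎

### C. Properties of the Random Start

Call a short interval *active* if $\Delta_I>0.8R$.

**Proposition 1:** With probability at least $1-N^{-\xi}$, all of the following hold.

- **E1)** $d/2\le|Z|^2\le2d$, and $\Delta_I\le(1+\xi)R$ for every short $I$.
- **E2)** Disjoint active intervals are more than $20M$ apart.
- **E3)** If $I,I'$ are disjoint short intervals with $T_I,T_{I'}<\infty$, then $|\log T_I-\log T_{I'}|>N^{-3}$.
- **E4)** There is a block $V^+$ of $9M$ taps, with middle $M$ taps $V$, such that $T_I\le S_1$ for every interval $I$ with $V\subset I\subset V^+$.

*Proof:* There are at most $9MN$ nonempty short intervals. By (8) and Chebyshev's inequality, E1) fails with probability $O(N^{3\delta-2\xi})$.

Disjoint intervals carry independent data. So E2) fails with probability $O(NM^3N^{-1.28})$.

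By homogeneity, $T_I$ is $|Z_I|^{-2}$ times a function of $Z_I/|Z_I|$, and the two factors are independent. In dimension $D\le9ML$, the density of $\log|Z_I|^2$ is at most $(D/2e)^{D/2}/\Gamma(D/2)\le\sqrt D$. So E3) fails with probability $O((MN)^2N^{-3}\sqrt{ML})$.

For E4), fix a block $V^+$. Let $\mathcal S$ be the set of vectors supported there whose restriction to every subinterval $I$ lies in $\mathcal Q_I$. This set is symmetric. By Lemma 4, its probability is at least $1-81M^2N^{-7\delta}\ge1/2$. Shift the filter $v$ of Lemma 3 into $V$, and put $\alpha=(1-\xi)R$. Symmetry gives
$$\Pr(Z_{V^+}\in\mathcal S+\alpha v)=e^{-\alpha^2/2}\,E\big[1_{\mathcal S}(Z_{V^+})\cosh(\alpha\langle v,Z\rangle)\big]\ge\tfrac12N^{-(1-\xi)^2}.$$
On this event, Lemma 5(a) applies to every $I$ with $V\subset I\subset V^+$. There are $\lfloor N/9M\rfloor$ independent blocks, so E4) fails with probability at most $\exp(-N^\xi)$. ∎

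### D. A Single Window Takes Over

**Proposition 2:** Assume E1)–E4). The solution $u$ starting at $Z$ exists up to some $\tau_1\le S_1$ such that
$$\int_0^{\tau_1}\|Au\|_\infty^2\,d\tau\le C\log N,\qquad |u(\tau_1)|\le N^6,\qquad \frac{K(u(\tau_1))}{|u(\tau_1)|^4}\ge(1-12\xi)\kappa .$$

*Proof:* For $m\in\mathbb Z$, let $I(m,x)$ be the possibly empty set of taps in $\{0,\dots,N-1\}$ within distance $x$ of $m$.

*Step 1: the windows.* By E2), intersection is an equivalence relation on active intervals. Pairwise intersecting intervals share a point. Choose such a point $m_l$ for each class, and call it a center. Every active interval contains a center, and centers are more than $20M$ apart. The windows $W_l=I(m_l,4M)$ are therefore short and disjoint.

The interval $V$ of E4) is active, by Lemma 5(b). It contains a center $m_l$, and then $V\subset W_l\subset V^+$. Hence
$$T:=\min_lT_{W_l}\le S_1 .$$
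Number the windows so that $W_1$ attains the minimum. Every solution obeys $d|u|^{-2}/d\tau\ge-4$, so $T\ge1/(8d)\ge N^{-2}$. By E3), $T_{W_l}\ge T+N^{-5}$ for $l\ne1$. Set $\tau_1=T-N^{-10}$.

*Step 2: bounds on local solutions.* Call $U$ admissible if it is one of the $W_l$ or a short interval with no center. Write $u^U=z^U+h^U$, where $z^U$ starts at a nearest point of $\mathcal Q_U$ to $Z_U$. By E1) and Lemma 5(b), (c), on $[0,\tau_1]$,
$$\|Au^U\|_\infty\le b+|h^U|\le\Lambda(\tau):=\frac{2R}{\sqrt\xi}+\frac1{\sqrt{\kappa(T-\tau)}} .\tag{11}$$
Note that $\int_0^{\tau_1}\Lambda^2\le C\log N$. By (5), $|z^U|\le2|z^U(0)|\le N$. Using the gap $N^{-5}$, the same lemma gives
$$|u^U|\le N^3\quad\text{on }[0,\tau_1],\quad\text{for admissible }U\ne W_1 .\tag{12}$$

*Step 3: comparison with the full solution.* For $m\in\mathbb Z$, set $U_m=W_l$ if $|m-m_l|\le2M$ for some $l$, and $U_m=I(m,M)$ otherwise. Then $U_m$ is admissible, and $Z-Z_{U_m}$ vanishes within distance $M$ of $m$.

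Apply (7) with $\varphi=-\lambda|\cdot-m|$. At time 0, and for as long as $\|Au\|_\infty\le2\Lambda$,
$$|e^\varphi(u-u^{U_m})|\le N^Ce^{-\lambda M}|Z|\le\tfrac12 .\tag{13}$$
By Lemma 2, $(Au)[m]$ and $(Au^{U_m})[m]$ then differ by at most 1. This holds for every $m$, so $\|Au\|_\infty\le\Lambda+1<2\Lambda$. By continuity, $u$ exists and these bounds hold on all of $[0,\tau_1]$. This proves the first claim.

*Step 4: dominance.* If $|m-m_1|\le2M$, then (13) gives $|u[m]-u^{W_1}[m]|\le1/2$. For other $m$, (12) and (13) give $|u[m]|\le N^3+1$. The same bound holds for $u^{W_1}[m]$: compare $u^{W_1}$, as in (13), with the solution of the admissible interval $W_1\cap I(m,M)$. Summing over the $N$ taps,
$$|u(\tau_1)-h^{W_1}(\tau_1)|\le N^4 .$$
By Lemma 5(d) and (11), $N^5/\sqrt6\le|h^{W_1}(\tau_1)|\le CN^5$. By Lemma 5(c), the normalized value of $K$ at $h^{W_1}(\tau_1)$ is at least $(1-11\xi)\kappa$. The directions of the two vectors differ by $O(1/N)$, and $K$ is $4\bar c$-Lipschitz on the unit ball. ∎

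## V. STABILITY ANALYSIS

### A. Proof of Theorem 1

Write $\dot g=-\frac14\nabla J+e$, with $|e|\le N^{-C_1}$ and $C_1\ge2$. Then
$$\dot J\le-\tfrac18|\nabla J|^2+2|e|^2,\tag{14}$$
so $J$ can increase by only $o(1)$ on $[0,N^2]$.

Suppose first that $\kappa\le\eta$. Then $J_*\ge2/3-\eta/6$. We have $J=2/3+3(|g|^2-1/3)^2-K$, and $\sum|\Pi a_{j,\nu}|^4\le\sum|\Pi a_{j,\nu}|^2\le d$. Hence $E|J(g(0))-2/3|\le C/d$. Markov's inequality and (14) finish this case.

Now let $\kappa>\eta$, and assume E1)–E4).

*Step 1: the ideal direction.* Let $\theta=u/|u|$ and $d\sigma=|u|^2d\tau$. With $G(\theta)=F(\theta)-K(\theta)\theta$,
$$\frac{d\theta}{d\sigma}=G(\theta),\qquad\frac{dK(\theta)}{d\sigma}=4|G(\theta)|^2,\qquad\frac{d\log|u|}{d\sigma}=K(\theta).\tag{15}$$
Let $\sigma_1$ correspond to $\tau_1$. Until $|u|^2$ first reaches $4d$, at most $4dS$ units of $\sigma$ elapse. Suppose it does reach $4d$. Since $d|u|^{-2}/d\tau=-2K(\theta)$, $|Z|^2\le2d$ and $K(\theta)$ is nondecreasing, we have $K(\theta)\ge1/(8dS)$ from then on. The remaining time is at most $8dS\log N^6=24d/\kappa$. Thus $\sigma_1\le Cd$.

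*Step 2: the perturbed direction.* Let $p=|g|^2$ and $\hat\theta=g/|g|$. Then
$$\dot p=2p\big(1-(3-K(\hat\theta))p\big)+2\langle g,e\rangle,\tag{16}$$
so $p$ stays in $[1/(4+\bar c),2]$. In the time $d\sigma=p\,dt$, we have $d\hat\theta/d\sigma=G(\hat\theta)+\hat e$, where $\hat e$ is tangent to the sphere and $|\hat e|\le C|e|$.

On the unit ball, $\|DG(x)\|\le8\bar c\|Ax\|_\infty^2$. Proposition 2 gives
$$\int_0^{\sigma_1}\|A\theta\|_\infty^2\,d\sigma=\int_0^{\tau_1}\|Au\|_\infty^2\,d\tau\le C\log N .$$
While $|\theta-\hat\theta|\le1/d$, points $x$ between them satisfy $\|Ax\|_\infty^2\le2\|A\theta\|_\infty^2+2/d^2$. Gronwall's inequality then bounds $|\theta-\hat\theta|$ by $N^{C-C_1}$. For large $C_1$ this is less than $1/d$, so the bound holds up to $\sigma_1$.

Hence $K(\hat\theta)\ge(1-13\xi)\kappa$ at some time $t_1\le Cd$. Since $dK(\hat\theta)/d\sigma\ge-|\hat e|^2$,
$$K(\hat\theta)\ge(1-14\xi)\kappa=\kappa-0.14\eta\qquad\text{on }[t_1,N^2].$$

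*Step 3: the radius.* By (14) and $0\le J\le C$, we have $|\nabla J|^2\le C/d$ at some time in $[t_1,t_1+d]$. Now $\langle\nabla J,g\rangle=4p((3-K(\hat\theta))p-1)$. At that time, therefore,
$$J(g)-\Phi(K(\hat\theta))=\frac{((3-K(\hat\theta))p-1)^2}{3-K(\hat\theta)}\le\frac{|\nabla J|^2}{16p}=o(1).$$
So $J\le J_*+0.14\eta+o(1)$ at that time and, by (14), until time $N^2$. Enlarge $C_1$ so that $t_1+d\le C_1d$. For the exact flow, $J$ never increases. ∎

### B. Proof of Theorem 2

If a unit filter has $K\ge0.9c$, then exactly one entry of its response has square at least $0.9$. Call this entry *dominant*. We show by induction that the stored filters have $K\ge0.9c$, with dominant entries $(j_l,\nu_l)$ belonging to distinct sources. Such sources have $\varepsilon_j\le0.1$. Since $\sum_j(1-\varepsilon_j)\le E|x(n)|^2=L$, there are at most $2L$ of them.

*Step 1: an accepted filter selects a new source.* Let $g$ pass the search test. Then $K(g)\ge0.92c$ and $D_k(g)<0.05$. Let $f_*=\langle a,g\rangle$, with $a=a_{j,\nu}$, be its dominant entry, so $f_*^2\ge0.92$.

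Suppose $j=j_l$ for some $l<k$. Then $g$ and a shift of $g_l$ both have squared inner product at least $0.9$ with $a$. Their mutual inner product has modulus at least $0.8$, so $D_k(g)\ge0.64$. This is a contradiction.

*Step 2: shortening and refining keep this source.* Put $\varphi(m)=\lambda\min(|m-\nu|,r)$. Lemma 2 gives $|e^\varphi a|\le2$. So the part of $a$ outside $[\nu-r,\nu+r]$ has norm at most $\zeta/6$. That interval therefore holds more than half the energy of $g$. It meets the interval of largest energy, and so lies in the retained window.

Before shortening, $c_jf_*^4\ge(0.92-0.08^2)c$. Shortening changes $f_*$ by at most $\zeta/6$, and normalizing can only increase $|f_*|$. All terms of $K$ are nonnegative, so $K\ge0.91c$ afterward, with the same dominant entry.

By (15), $K$ does not decrease during refinement, and refinement ends in finite time. By continuity, the dominant entry does not change. This completes the induction.

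*Step 3: accuracy.* Let $g$ now be the stored filter, and let $f_*$ be its dominant entry. Let $f$ be its response with that entry deleted, so that $|f|^2\le e:=1-f_*^2\le0.1$. Let $\chi$ multiply the entries of source $i$ by $c_i/c$. With entrywise cubes, put
$$Y=(c_j/c)f_*^3\,a+A^T\chi f^3 .$$
Lemma 2 gives $|e^\varphi Y|\le2+0.4|e^\varphi g|$. By the stopping rule, $(K(g)/c)g$ is within $e^{-\lambda r}$ of the restriction of $Y$ to the window. Hence $0.9|e^\varphi g|\le3+0.4|e^\varphi g|$, which gives $|e^\varphi g|\le6$ and $|e^\varphi Y|\le4.4$. Since $\varphi=\lambda r$ outside the window,
$$\frac{K(g)}c\,g=\frac{c_j}cf_*^3\,a+A^T\chi f^3+\omega,\qquad|\omega|\le6e^{-\lambda r}\le\frac\zeta{2L}.\tag{17}$$
The distance from $g$ to the line through $a$ is thus at most $(e^{3/2}+\zeta)/0.9$. It follows that
$$e\le\varepsilon_j+2.5e^3+2.5\zeta^2 .$$
As $e\le0.1$, we get $e\le(\varepsilon_j+2.5\zeta^2)/0.975$. Substituting back gives $e\le\varepsilon_j+3\varepsilon_j^3+3\zeta^2$.

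*Step 4: leakage does not accumulate.* Let $f^{(l)}$ be the response of $g_l$ with its dominant entry deleted. For each source $i$, put
$$\beta_i^2=\sum_{l<k}\sum_\nu f^{(l)}_i[\nu]^2,\qquad\beta=\max_i\beta_i .$$
The vector $Aa_{i,\nu}$ has entry $1-\varepsilon_i$ at $(i,\nu)$. Its other entries have total energy at most $\varepsilon_i$, because $\|A\|\le1$.

Take the inner product of (17) for $g_l$ with $a_{i,\nu}$. Then take the $\ell^2$ norm over all $(l,\nu)$ with $(i,\nu)\ne(j_l,\nu_l)$. The left side gives at least $0.9\beta_i$. On the right side:

- The first term gives at most $\sqrt{\varepsilon_i}$, by shift invariance and because the $j_l$ are distinct.
- The last term gives at most $\zeta$.
- For the middle term, Cauchy–Schwarz and $\sum(f^{(l)})^4\le0.01$ give
$$\sum_{l,\nu}\big\langle Aa_{i,\nu},\chi(f^{(l)})^3\big\rangle^2\le0.01\sum_{i'}\beta_{i'}^2\sum_\nu(Aa_{i,0})_{i'}[\nu]^2\le0.01(\beta_i^2+\varepsilon_i\beta^2).$$

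Therefore
$$0.9\beta_i\le\sqrt{\varepsilon_i}+0.1(\beta_i+\sqrt{\varepsilon_i}\,\beta)+\zeta .$$
Taking the maximizing $i$ gives $\beta\le1.5$. Then, for every source and every stage,
$$\beta_i\le1.44\sqrt{\varepsilon_i}+1.25\zeta .\tag{18}$$

*Step 5: the procedure does not end early.* Suppose source $i$ has $c_i=c$ and $\varepsilon_i\le0.01$, and has not been selected. For $a=a_{i,0}$, (18) gives $D_k(a)=\beta_i^2\le0.022$. Hence
$$\frac{K(a)}{(|a|^2+D_k(a))^2}\ge c\Big(\frac{0.99^2}{0.99+0.022}\Big)^2>0.93c .$$

The symbol of $B_k$ has degree at most $6r$ and norm at most $2L(6r+1)$. By Lemma 1 and A4), the contraction $A(I+B_k)^{-1/2}$ has memory at most a fixed power of $LQ\log(1/\zeta)$, uniformly in $k$.

Apply Theorem 1 and (4) to this operator, conditionally on the earlier stages. Since $0.93c-9\eta>0.92c$, the search test is passed except with probability $N^{-\eta/200}$. A union bound over at most $2L+1$ stages finishes the proof. ∎

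## VI. AN EXAMPLE

**Proposition 3:** Let $0<\eta<1/2$ and $0<\alpha<1/\eta-1$. For each $L\ge2$ there is a channel with binary sources, $Q=1$ and $J_*=0$ such that:

- for every $N$, the cost has strict local minima that mix two sources and have $J>\eta$;
- if $N\le L^\alpha$, the CM flow from $Z/\sqrt{3d}$ has $J>\eta$ at all times, with probability tending to one as $L\to\infty$.

*Proof:* There is no noise. Sensor 1 receives one source. Every other sensor receives $s\cos\psi+s'\sin\psi$ from its own pair of sources, where $2(\cos^4\psi+\sin^4\psi)=2-2\eta$. Then $K(g)=\sum_i\kappa_ig_i^4$ over the $d$ scalar taps. Here $\kappa_i=2$ for the $N$ taps of sensor 1, and $\kappa_i=2-2\eta$ otherwise.

Each coordinate vector is a strict local maximum of $K$ on the sphere. Those of the second kind give minima of cost $2\eta/(1+2\eta)>\eta$.

Equation (6) decouples, and its direction tends to the coordinate that maximizes $\kappa_iZ_i^2$. The maximum over sensor 1 is at most $4\log N+O_P(1)$. The maximum over the other sensors is $(4-4\eta+o_P(1))\log(NL)$. The second is larger when $N\le L^\alpha$. Since $J$ decreases along the flow, it always exceeds $\eta$. ∎

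Thus the exponent in (2) cannot be made independent of $\eta$.

## VII. CONCLUSION

On a prewhitened MIMO channel with exponentially decaying response, a long CM filter with a random start is nearly globally optimal, although spurious minima remain. No invertibility or low-noise condition is needed. Decorrelation at all lags preserves shift invariance, so the same mechanism works at every level of a hierarchy.

Several limits remain. The best exponent in (2) lies between the orders $1/\eta$ and $1/\eta^2$, and the lengths required by our proof are far beyond practice. We have treated real signals and exact prewhitening. Theorem 2 concerns a sequential variant of the criteria of [1], and not their simultaneous update with an additive penalty.

## APPENDIX A

### A. Proof of Lemma 1

We have $\Sigma^{-1/2}=\Gamma^{-1/2}\sum_{n\ge0}b_n(I-\Sigma/\Gamma)^n$, with $0<b_n\le1$. The $n$th power has degree at most $nq$ and norm at most $(1-1/\Gamma)^n$. Only terms with $n\ge|m|/q$ contribute to tap $m$, and summing them gives the first claim. The second follows from $\min(1,C'e^{-x})\le e^{1-x/\log C'}$. ∎

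### B. Proof of Lemma 2

Split $e^\varphi Ae^{-\varphi}-A$ according to the lag. Its norm is at most
$$\sum_me^{1-|m|/Q}(e^{\lambda|m|}-1)\le2e\lambda\sum_{m\ge1}me^{-m/(2Q)}\le8e\lambda Q^2\le1 .$$
The same calculation applies to $A^T$. ∎

### C. Proof of Lemma 3

Let $q=\lceil N^{2\delta}\rceil$. Define $A_q$ and $K_q$ by deleting the taps $H[m]$ with $|m|>q$. Then $\|A-A_q\|\le2eQe^{-q/Q}=o(1)$, so $K-K_q=o(1)$ on the unit ball.

Choose a unit $g$ with $K(g)\ge\kappa-1/N$. Delete its taps in $2q$ consecutive residue classes modulo $M$. For some choice of classes, the deleted energy is at most $2q/M=o(1)$. The remainder is a sum of pieces $g_i$, each supported on at most $M$ consecutive taps, whose $A_q$-responses have disjoint supports. Hence $\sum_iK_q(g_i)\ge\kappa-o(1)>0$, while $\sum_i|g_i|^4\le1$. Some piece therefore has $K_q(g_i)/|g_i|^4\ge\kappa-o(1)$. Normalize it. ∎

## APPENDIX B

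### A. Proof of Lemma 4

In $F$, clip each response to $[-b,b]$ before cubing it. The clipped field is odd and globally Lipschitz, and its solutions satisfy (7) with $\Lambda=b$. An initial value lies in $\mathcal Q_I$ exactly when its clipped solution satisfies $\|Az\|_\infty\le b$ on $[0,S]$. So $\mathcal Q_I$ is closed and symmetric.

Let $I$ be nonempty, let $z$ be the clipped solution starting at $Z_I$, and take $\varphi=\lambda\operatorname{dist}(\cdot,I)$. For $i=(j,\nu)$, put $\sigma_i=|e^{-\varphi}\Pi a_i|\le1$. Since $A^TA\preceq I$,
$$\sum_i\sigma_i^2\le L\sum_me^{-2\varphi(m)}\le L(9M+1/\lambda)\le N^{5\delta}.$$

Fix $\tau\le S$. By (5) and (7), $\langle a_i,z(\tau)\rangle$ is a $2\sigma_i$-Lipschitz function of $Z_I$. It is odd, so it has mean zero. A centered $\ell$-Lipschitz function of a standard Gaussian vector exceeds $x$ in modulus with probability at most $2e^{-x^2/(2\ell^2)}$ [20]. Also, $e^{-x/\sigma^2}\le\sigma^2e^{-x}$ for $x\ge1\ge\sigma>0$. Therefore
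$$\Pr(\|Az(\tau)\|_\infty>b/2)\le2e^{-b^2/32}\sum_i\sigma_i^2\le2N^{-26\delta}.$$

By Markov's inequality, $|Z_I|\le N^{7\delta}$ except with probability $N^{-9\delta}$. In that case $|\dot z|\le\bar cb^2|z|\le2\bar cb^2N^{7\delta}$. Divide $[0,S]$ into $\lceil N^{7\delta}\rceil$ equal steps. During one step, $z$ moves by at most $1\le b/2$. A union bound over the grid gives $\|Az\|_\infty\le b$ on $[0,S]$, except with probability $N^{-7\delta}$. ∎

## APPENDIX C

### A. Proof of Corollary 1

We use block averaging, as in the ODE method [21].

A joint cumulant of order 3 to 8 of coordinates of $x$ receives contributions only from the sources. It is bounded by a constant. For any two of its time indices $n_1,n_2$, it is also bounded by $C\sum_m\|H[n_1-m]\|\,\|H[n_2-m]\|$. Cumulants of order 2 vanish at nonzero lags. Expanding moments into cumulants, each entry of $X^{\otimes2}$ and $X^{\otimes4}$ thus has autocovariances with absolute sum at most $CQ^2$. Its average over $\ell$ samples has variance at most $CQ^2/\ell$.

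Put $\alpha=N^{-C_1-10}$ and $\ell=\lceil\alpha/\mu\rceil$, and suppose $\mu\le\alpha^4N^{-9}$. Split the data into blocks of length $\ell$. By Chebyshev's inequality, with probability $1-O(1/N)$, all these averages are within $\alpha$ of their means in each of the first $\lceil N^2/\alpha\rceil$ blocks, and $|g^{(0)}|^2\le2$. In particular, the block averages of $1+|X|^4$ are at most $Cd^2$.

On $|g|\le2$, the update field and its derivative are bounded by $C(1+|X|^4)$. During a block that starts with $|g|^2\le2$, the iterates therefore move by at most $Cd^2\alpha$. The increment over the block is
$$\mu\ell\big(-\tfrac14\nabla J(g)+O(d^4\alpha)\big).$$
The linear interpolation of the block endpoints thus satisfies (3) on that block. By (16), $|g|^2\le2$ holds at the start of the next block, so the argument repeats. Theorem 1 applies to the interpolated path, and every iterate is within $o(1)$ of it. ∎
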